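\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\M{\mathcal{M}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\newcommand\Ret{\mathrm{Ret}}
\newcommand\id{\mathrm{id}}

\begin{document}

\title[Optimal saddle search without unstable eigenvectors]{Optimal global complexity of saddle search without unstable eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many gradient evaluations are needed to locate a strict saddle point when only bounds on the eigenvalues of the Hessian are available. Suppose that the index is fixed and that each negative eigenvalue varies over the domain by at most a fixed factor. We construct a method that reaches relative accuracy $\epsilon$ from any initial point in $\R^d$ with $O(\sqrt{\kappa}\log(1/\epsilon))$ gradient evaluations, where $\kappa$ is the condition number. The method computes no eigenvectors and allows the unstable eigenspace to rotate arbitrarily fast. It rests on the fact that large implicit steps of the gradient flow turn the saddle problem into a convex one. On manifolds we obtain the same rate after a continuation phase whose length does not depend on third derivatives of the energy. Finally, we prove that the Euclidean bound is optimal among deterministic methods, even those that receive exact Hessians and unstable eigenvectors, and that the discrete saddle dynamics can diverge under the same assumptions.
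\end{abstract}

\maketitle

\section{Introduction}

Transition states and excited states of a physical system are saddle points of its energy, often subject to constraints. The standard single-ended methods for computing them are the dimer method \cite{HJ}, the gentlest ascent dynamics \cite{EZ}, the high-index saddle dynamics \cite{YZZ}, and their constrained versions \cite{ZD,YHZ}. Each estimates the unstable eigenvectors of the Hessian and reverses the gradient along them.

The cost of these methods is governed by the condition number $\kappa=L/\mu$, where $\mu$ and $L$ bound the moduli of the Hessian eigenvalues. Near a strict saddle point, the discrete saddle dynamics need $O(\kappa\log(1/\epsilon))$ iterations \cite{LZCZ}, and momentum lowers this to $O(\sqrt\kappa\log(1/\epsilon))$ \cite{LZZ}. Du and Shi \cite{DS} proved these rates on manifolds. They also showed that one eigenvector update per iteration preserves local convergence, and they raised the question of global convergence. All of these results hold in a neighborhood whose size depends on higher derivatives of the energy; explicit radii for related methods are given in \cite{SZZZ,DS2}. For minimization, by contrast, Nesterov's method attains the rate $\sqrt\kappa$ from any initial point using only the bounds $\mu$ and $L$, and this rate is optimal \cite{Nes}.

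Levitt and Ortner \cite{LO} proposed energies whose Hessian has index one everywhere as the counterpart of convex functions in a global theory of saddle search. Su, Zhang and Zhao \cite{SZZ} recently developed such a theory for Hessians with spectrum in $[-L_-,-\mu_-]\cup[\mu_+,L_+]$. Their paired proximal descent uses only gradients and needs
\begin{equation}\label{eq:ppd}
O\Big(\frac{\max(L_+,L_-)^2}{\mu_+\mu_-}\log\frac1\epsilon\Big)
\end{equation}
of them; see \cite{SZZ2} for a descent--ascent iteration on the same class. The factor in \eqref{eq:ppd} lies between $\kappa$ and $\kappa^2$. It is natural to ask whether the local rate $\sqrt\kappa$ can be attained globally.

We show that it can, provided the negative eigenvalues stay in a bounded number of windows of bounded relative width. Our first key result, Theorem \ref{thm:main}, is a gradient-only method for the case in which their moduli lie in $m$ intervals $[a_i,b_i]$. With $W=\prod_i b_i/a_i$, its cost from any initial point is
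\begin{equation}\label{eq:cost}
O\big(W^{3/2}\sqrt\kappa\,\log(1/\epsilon)\big),
\end{equation}
up to a factor that, for fixed $m$, is polynomial in $\log (2W)$. The bound contains no logarithm of $\kappa$, no dimension, and no modulus of continuity of the Hessian. Our second key result, Theorem \ref{thm:manifold}, carries this rate to manifolds, with a quantified basin of attraction and a global variant. Our third key result, Theorem \ref{thm:lower}, shows that the order $\sqrt\kappa\log(1/\epsilon)$ is optimal even with exact unstable eigenvectors. It also shows that some power of $W$ is necessary when the index is unrestricted. We do not determine the best power, and when $W$ is comparable to $\kappa$ our bound does not improve on \eqref{eq:ppd}.

The method uses the implicit Euler step $z+t\nabla f(z)=x$, which contracts toward the saddle point once $t$ is of order $1/\mu$. We compute such a step from shorter ones. Passing from step size $t$ to $t'$ is a \emph{convex} problem whenever no eigenvalue lies in $[-1/t,-1/t']$, even if $t$ is far beyond the threshold of weak convexity. Momentum therefore applies on most of the range of step sizes. The windows are crossed by a slower method, on problems whose condition numbers do not involve $\kappa$.

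Several ingredients come from earlier work. Large proximal steps are known to converge for cohypomonotone operators \cite{CP}, provided the steps can be computed. Related convexifications are the dual action of Clarke and Ekeland \cite{CE} and the saddle envelope of \cite{GLWM}, which uses a prescribed min-max splitting. Accelerating inexact proximal steps follows \cite{MS,LMH}, and the recursive regularization that removes a logarithm is from \cite{AZ,LOZ}. Our solver for crossing a window is a variant of the method of \cite{SZZ}. Our contribution is the decomposition of a large implicit step into convex and crossing stages, and the complexity bounds that follow from it.

Section \ref{sec:setting} states the assumptions, and Section \ref{sec:convex} establishes the hidden convexity. Section \ref{sec:method} constructs and analyzes the method, and Section \ref{sec:manifold} extends it to manifolds. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:conclusion} discusses what remains open.

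\section{Saddle points on manifolds and spectral windows}\label{sec:setting}

Let $\M$ be a complete Riemannian manifold, such as $\R^d$ or a regular level set of smooth equality constraints. Let $f\in C^2(\M)$ have Riemannian gradient $\grad f$ and Hessian $\Hess f$. A critical point is a strict index-$k$ saddle point if its Hessian is nonsingular and has $k$ negative eigenvalues. We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $\log$ for the logarithm to base $2$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

Fix $0<\mu\le L$ and \emph{windows} $[a_i,b_i]\subset[\mu,L]$, $i=1,\dots,m$, and set
\[
S=[\mu,L]\cup\bigcup_{i=1}^m[-b_i,-a_i],\qquad \kappa=\frac L\mu,\qquad W=\prod_{i=1}^m\frac{b_i}{a_i}.
\]

\begin{assumption}[Spectral windows]\label{ass:windows}
At every point of the region under consideration, all eigenvalues of $\Hess f$ belong to $S$.
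\end{assumption}

\begin{remark}
The strict saddle assumption of \cite{DS} is the case of the single window $[\mu,L]$. If the index is $k$ and each ordered negative eigenvalue varies by at most a factor $K$, we may take $m=k$ and $W\le K^k$. This holds with $K=2$ near every strict saddle point. The windows may lie anywhere in $[\mu,L]$, and the positive eigenvalues may move freely in that interval. Nothing is assumed about eigenvectors. Even for $k=1$ and $K$ close to $1$, there need not be any fixed direction along which $f$ is concave \cite[Example 2.9]{SZZ}.
\end{remark}

In a chart, the Hessian acquires an extra term proportional to the gradient. To allow for it, Sections \ref{sec:convex} and \ref{sec:method} use the following Euclidean assumption. The unconstrained case is $\vartheta=0$.

\begin{assumption}[Spectral windows in a chart]\label{ass:chart}
There are $x^*\in\R^d$, $\delta\in(0,\infty]$ and $\vartheta\ge0$ such that $f\in C^2(B(x^*,\delta))$ and $\nabla f(x^*)=0$, and every eigenvalue $\lambda$ of $\nabla^2f(z)$, $z\in B(x^*,\delta)$, satisfies $\dist(\lambda,S)\le\vartheta\|\nabla f(z)\|$.
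\end{assumption}

We will use the classical lifting argument behind Hadamard's inverse function theorem; see \cite{John}. A path can be lifted through a local diffeomorphism as long as the lift stays in a compact subset of the domain. If the inverse differential has norm at most $1/\alpha$ along the lift, then the lift is at most $1/\alpha$ times as long as the path.

\begin{lemma}[Quantitative inversion]\label{lem:lift}
Let $T:B(0,r)\to\R^d$ be $C^1$, where $r\le\infty$ and $T(0)=0$. Suppose the singular values of $DT$ lie in $[\alpha,\beta]$ with $\alpha>0$. Then there is a $C^1$ and $\alpha^{-1}$-Lipschitz map $P:B(0,\alpha r)\to B(0,r)$ with $P(0)=0$ and $T\circ P=\id$. Moreover, $P\circ T=\id$ on $B(0,\alpha r/\beta)$.
\end{lemma}

\begin{proof}
Let $P(y)$ be the endpoint of the lift of the segment $[0,y]$ that starts at $0$. The lift exists because its length is at most $\|y\|/\alpha<r$, and it depends continuously on $y$. Hence $P$ agrees locally with an inverse of $T$, so it is $C^1$ with $\|DP\|\le1/\alpha$. The map $P\circ T$ is defined on $B(0,\alpha r/\beta)$. Its fixed points form a nonempty closed subset of this ball, and this subset is open because $T$ is locally injective.
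\end{proof}

\section{Large implicit steps and hidden convexity}\label{sec:convex}

In this section and the next, Assumption \ref{ass:chart} holds. In the proofs we translate $x^*$ to $0$; the method itself commutes with translations.

The implicit step of size $t$ can be singular when $-1/t$ is an eigenvalue. We therefore keep $t$ outside the intervals $I_i=(1/(4b_i),\,4/a_i)$. For $t\ge0$,
\begin{equation}\label{eq:scalar}
t\notin\textstyle\bigcup_iI_i\ \text{ and }\ t\dist(\lambda,S)\le\tfrac1{16}
\quad\Longrightarrow\quad |1+t\lambda|\ge\tfrac12(1+t|\lambda|).
\end{equation}
Indeed, every negative $\lambda_0\in S$ has $t|\lambda_0|\le\frac14$ or $t|\lambda_0|\ge4$. Hence $|1+t\lambda_0|\ge\frac35(1+t|\lambda_0|)$ for all $\lambda_0\in S$. Taking $\lambda_0$ nearest to $\lambda$ gives $|1+t\lambda|\ge\frac35(1+t|\lambda|)-\frac1{10}$, which implies \eqref{eq:scalar}.

We now choose the step sizes. Fix an integer $p\ge1$; the value $p=1$ suffices when $\vartheta=0$. Let $\tau_n=2^n/(4L)$, and let $n_*$ be the first index with $\tau_{n_*}\ge4/\mu$, so that $2^{n_*}\le32\kappa$. Call a cell $[\tau_n,\tau_{n+1}]$, $0\le n<n_*$, \emph{resonant} if it meets some $I_i$. Each maximal run of resonant cells forms a \emph{crossing stage}. Each maximal run of the other cells is cut into as few pieces as possible of at most $\lceil n_*/p\rceil$ cells. These pieces, together with $[0,\tau_0]$, are the \emph{convex stages}.

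Write the stages as $[t_j,t_{j+1}]$ with $0=t_0<t_1<\dots<t_J$. No $t_j$ lies in any $I_i$, and a convex stage meets no $I_i$. Set $q_0=2$ and $q_j=t_{j+1}/t_j\ge2$ for $j\ge1$. Let $\omega_j=q_j$ for a crossing stage and $\omega_j=1$ for a convex stage. Since $I_i$ meets at most $\log(16b_i/a_i)+2$ cells,
\begin{equation}\label{eq:ladder}
\begin{gathered}
J\le2m+p+2,\qquad \prod_jq_j\le64\kappa,\\
Q:=\prod_j\omega_j\le64^mW,\qquad q_{\max}:=\max_jq_j\le64\,Q\,\kappa^{1/p}.
\end{gathered}
\end{equation}
Finally, let $r_0=\min\{\delta,(48\vartheta q_{\max})^{-1}\}\in(0,\infty]$, $r_j=2^{-j}r_0$, and $D_j=B(0,r_j/(4\omega_j))$.

\begin{proposition}[Hidden convexity]\label{prop:hidden}
For $0\le j\le J$ there are $C^1$ maps $Z_j:B(0,r_j)\to B(0,r_0)$ with $Z_j(0)=0$ such that $G_j=\nabla f\circ Z_j$ satisfies
\begin{equation}\label{eq:resolvent}
Z_j(x)+t_jG_j(x)=x,\qquad t_j\|G_j(x)\|\le3\|x\|.
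\end{equation}
The last map satisfies $\|Z_J(x)\|\le0.35\|x\|$. For $j<J$, the map $T_j=\id+(t_{j+1}-t_j)G_j$ has the following properties.
\begin{enumerate}
\item[(i)] $T_j$ is the gradient of a $C^2$ function whose Hessian eigenvalues have moduli in $[\frac12,2q_j]$. For a convex stage, this function is convex.
\item[(ii)] $T_j$ has a $2$-Lipschitz right inverse $P_j:B(0,r_{j+1})\to B(0,r_j)$ with $P_j(0)=0$, and $G_{j+1}=G_j\circ P_j$.
\item[(iii)] For $u,v\in D_j$ we have $\|T_j(u)-T_j(v)\|\ge\frac12\|u-v\|$, and $P_j(T_j(u))=u$ if $\|T_j(u)\|<r_{j+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We construct the maps by induction, starting from $Z_0=\id$ and carrying the bound $\vartheta t_j\|G_j\|\le\frac1{16}$. Suppose $Z_j$ satisfies this bound and the identity in \eqref{eq:resolvent}. Let $H=\nabla^2f(Z_j(x))$. Differentiating the identity gives $DZ_j=(I+t_jH)^{-1}$, which has norm at most $2$ by \eqref{eq:scalar}. This proves the inequality in \eqref{eq:resolvent}.

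Next we claim that
\begin{equation}\label{eq:small}
\vartheta t_{j+1}\|G_j\|\le\tfrac1{16}\quad\text{on }B(0,r_j).
\end{equation}
For $j\ge1$ this follows from \eqref{eq:resolvent} and the choice of $r_0$. For $j=0$, the bound $\|\nabla^2f\|\le L+\vartheta\|\nabla f\|$ and Gronwall's inequality give $\|\nabla f(x)\|\le2L\|x\|$, and \eqref{eq:small} follows because $t_1=1/(4L)$.

The Jacobian $DT_j=(I+t_{j+1}H)(I+t_jH)^{-1}$ is symmetric, so $T_j$ is a gradient. The eigenvalues of $DT_j$ are
\[
\frac{1+t_{j+1}\lambda}{1+t_j\lambda},\qquad\lambda\text{ an eigenvalue of }H.
\]
By \eqref{eq:small} and \eqref{eq:scalar}, the modulus of this ratio is within a factor $2$ of $(1+t_{j+1}|\lambda|)/(1+t_j|\lambda|)\in[1,q_j]$. For a convex stage, \eqref{eq:scalar} applies to every $t\in[t_j,t_{j+1}]$. Then $1+t\lambda$ does not change sign on the stage, so the ratio is positive. This proves (i).

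Lemma \ref{lem:lift} provides $P_j$, and we set $Z_{j+1}=Z_j\circ P_j$, which gives (ii). Since $Z_j+t_{j+1}G_j=T_j$, the identity in \eqref{eq:resolvent} holds for $j+1$, and \eqref{eq:small} gives the induction bound. Property (iii) follows from strong convexity for a convex stage, and from the last part of Lemma \ref{lem:lift} for a crossing stage.

Finally, $t_J\ge4/\mu$ gives $|1+t_J\lambda|\ge3-\frac1{16}$ at the points $Z_J(x)$. Hence $\|DZ_J\|\le0.35$.
\end{proof}

\begin{remark}
Suppose $\delta=\infty$ and $\vartheta=0$, and take $t>1/\min_ia_i$. Let $Z=(\id+t\nabla f)^{-1}$. The function $f(Z)+\frac t2\|\nabla f(Z)\|^2$ has gradient $\nabla f(Z)$ and Hessian eigenvalues $(t+1/\lambda)^{-1}>0$. It is thus a strongly convex continuation of the Moreau envelope, and its minimizer is the saddle point. The stages are a way of evaluating this envelope cheaply.
\end{remark}

\section{The nested proximal method and its complexity}\label{sec:method}

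By Proposition \ref{prop:hidden}(ii), evaluating $G_{j+1}(y)$ amounts to solving $T_j(u)=y$. An approximate solution gives the \emph{exact} value of $G_{j+1}$ at a point near $y$. We therefore need solvers that tolerate displaced queries.

Let $D$ be an open ball, let $\psi\in C^2(D)$, and suppose that $F=\nabla\psi$ satisfies
\begin{equation}\label{eq:bilip}
\|u-v\|\le\|F(u)-F(v)\|\le\Lambda\|u-v\|,\qquad u,v\in D.
\end{equation}
Let $w\in D$ be a zero of $F$, let $y$ be the initial point, and put $R=\|y-w\|$. An \emph{$\eta$-oracle} answers a query $u$ with a pair $(\hat u,F(\hat u))$ such that $\hat u\in D$ and
\begin{equation}\label{eq:oracle}
\Lambda\|\hat u-u\|\le\eta\,(\|F(\hat u)\|+R).
\end{equation}
Each lemma below names a closed ball that contains all queries. We assume that this ball lies in $D$, and the oracle only has to answer queries inside it. No solver needs to know $R$.

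\subsection{Convex stages}

We first analyze Nesterov's method with errors of the type used in \cite{MS}. Let $\chi\in C^2(D)$ satisfy $\sigma I\preceq\nabla^2\chi\preceq MI$ with $\sigma>0$, and let $w'\in D$ be its minimizer. Put $\alpha_n=(n+1)/(4M)$ and $A_n=n(n+1)/(8M)$, so that $A_{n+1}=A_n+\alpha_n$. Starting from $v_0=x_0$, perform $N=\lceil12\sqrt{M/\sigma}\rceil$ steps of
\begin{equation}\label{eq:agd}
u_n=\frac{A_nx_n+\alpha_nv_n}{A_{n+1}},\qquad x_{n+1}=u_n-\frac{g_n}M,\qquad v_{n+1}=v_n-\alpha_ng_n,
\end{equation}
where $g_n=\nabla\chi(\hat u_n)$ and $\hat u_n\in D$ is the point returned for the query $u_n$.

\begin{lemma}[Momentum with displaced queries]\label{lem:agd}
Suppose the answers satisfy $M\|\hat u-u\|\le\frac18\|\nabla\chi(\hat u)\|+e$. Let $r=\|x_0-w'\|$ and $\bar e=e\,\sigma^{-3/4}M^{-1/4}$. Then all iterates and queries lie in $\bar B(w',r+C\bar e)$, and $\|x_N-w'\|\le r/4+C\bar e$.
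\end{lemma}

\begin{proof}
Write $g=g_n$ and $\xi=\hat u_n-u_n$. Since $g=\bar H(\hat u_n-w')$ for an averaged Hessian $0\preceq\bar H\preceq MI$, we have $\langle g,\hat u_n-w'\rangle\ge\|g\|^2/M$. Therefore
\begin{equation}\label{eq:nonexp}
\|x_{n+1}-w'\|^2\le\|u_n-w'\|^2+\frac{2M\|\xi\|\|g\|-\|g\|^2}{M^2}\le\|u_n-w'\|^2+\frac{2e^2}{M^2}.
\end{equation}
Smoothness and convexity give, respectively,
\begin{gather*}
\chi(x_{n+1})\le\chi(\hat u_n)-\frac{\|g\|^2}{2M}+\frac M2\|\xi\|^2,\\
A_n\big(\chi(\hat u_n)-\chi(x_n)\big)+\alpha_n\big(\chi(\hat u_n)-\chi(w')\big)\le\alpha_n\langle g,v_n-w'\rangle+A_{n+1}\langle g,\xi\rangle.
\end{gather*}
Let $E_n=A_n(\chi(x_n)-\chi(w'))+\frac12\|v_n-w'\|^2$. Using $\alpha_n^2\le A_{n+1}/(2M)$, we obtain
\[
\begin{aligned}
E_{n+1}-E_n&\le A_{n+1}\Big(\langle g,\xi\rangle+\frac M2\|\xi\|^2-\frac{\|g\|^2}{4M}\Big)\\
&\le\frac{A_{n+1}}M\Big(e\|g\|+e^2-\frac7{64}\|g\|^2\Big)\le\frac{4A_{n+1}e^2}M.
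\end{aligned}
\]
Thus $E_n\le\frac12r^2+N^3e^2/M^2\le\frac12r^2+C\bar e^2$, which bounds $\|v_n-w'\|$. Since $u_n$ is a convex combination of $x_n$ and $v_n$, \eqref{eq:nonexp} then gives
\[
\max\big(\|x_n-w'\|^2,\|u_n-w'\|^2\big)\le r^2+C\bar e^2+2ne^2/M^2.
\]
Both estimates are proved together by induction on $n$, so every query stays in the stated ball. Finally, $E_N\ge\frac12\sigma A_N\|x_N-w'\|^2$ and $\sigma A_N\ge18$.
\end{proof}

The next level requires a small gradient, and a small distance is not enough. Repeating Lemma \ref{lem:agd} until the gradient is small would cost a factor $\log\Lambda$. We avoid this factor by recursive regularization \cite{AZ,LOZ}.

\begin{lemma}[Solver for a convex stage]\label{lem:convex}
Let $\psi$ be convex, $0<\zeta<1$, and $\eta\le c\zeta$. There is a method that makes at most $C\sqrt\Lambda\log(2/\zeta)$ queries to an $\eta$-oracle, all in $\bar B(w,3R)$, and whose last answer satisfies $\|F(\hat u)\|\le\zeta R$.
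\end{lemma}

\begin{proof}
Put $M=3\Lambda$, $s_*=\lceil\log\Lambda\rceil$ and $\chi_0=\psi$. In round $0$, run \eqref{eq:agd} on $\chi_0$ with $\sigma=1$ a total of $n_0$ times in succession, starting from $y$. Call the result $y_1$. In round $s=1,\dots,s_*$, set
\[
\chi_s=\chi_{s-1}+2^{s-2}\|\cdot-y_s\|^2,\qquad\text{so that}\quad 2^sI\preceq\nabla^2\chi_s\preceq MI.
\]
Run \eqref{eq:agd} once on $\chi_s$ from $y_s$ with $\sigma=2^s$, and call the result $y_{s+1}$. The last query is $y_{s_*+1}$. The total number of queries is at most $C(n_0+\sum_s2^{-s/2})\sqrt\Lambda$.

Let $w_s$ be the minimizer of $\chi_s$. Put $\beta_s=\|y_{s+1}-w_s\|$ and $\Sigma_s=\sum_{i=0}^s2^i\beta_i$, with $\Sigma_{-1}=0$. We show by induction that $\Sigma_s\le R$, so assume $\Sigma_{s-1}\le R$.

For $s\ge1$, the gradient of $\chi_s$ points outward on spheres about $w_{s-1}$ of radius larger than $\beta_{s-1}$, so $w_s$ exists. Monotonicity of $\nabla\chi_{s-1}$ gives $\langle y_s-w_s,w_s-w_{s-1}\rangle\ge0$. Hence $\|y_s-w_s\|$ and $\|w_s-w_{s-1}\|$ are both at most $\beta_{s-1}$. It follows that $\|w_s-w\|\le R$, and that $\|w_s-y_i\|\le\sum_{l=i-1}^{s-1}\beta_l$ for $1\le i\le s$. Consequently, for $u\in D$,
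\begin{equation}\label{eq:reg}
\begin{aligned}
\|F(u)\|&\le\|\nabla\chi_s(u)\|+\sum_{i=1}^s2^{i-1}\|u-y_i\|\\
&\le\|\nabla\chi_s(u)\|+2^s\|u-w_s\|+2\Sigma_{s-1}\le2\|\nabla\chi_s(u)\|+2\Sigma_{s-1}.
\end{aligned}
\end{equation}
By \eqref{eq:oracle}, the answers in round $s$ satisfy $M\|\hat u-u\|\le6\eta\|\nabla\chi_s(\hat u)\|+9\eta R$. Lemma \ref{lem:agd} therefore applies with $e=9\eta R$ and gives
\[
\beta_0\le4^{-n_0}R+Ce,\qquad 2^s\beta_s\le\tfrac12\,2^{s-1}\beta_{s-1}+Ce\,(2^s/M)^{1/4}\quad(s\ge1).
\]
The terms $(2^s/M)^{1/4}$, $s\le s_*$, have a bounded sum. Summing yields
\[
\Sigma_s\le2\beta_0+Ce\le C(4^{-n_0}+\eta)R.
\]
For $n_0$ large and $\eta$ small, this closes the induction and keeps the queries in $\bar B(w,3R)$.

For the last answer, write $g=\nabla\chi_{s_*}(\hat u)$. Then $\|g\|\le M\beta_{s_*}+\frac18\|g\|+e$, and $M\beta_{s_*}\le3\Sigma_{s_*}$. Hence \eqref{eq:reg} gives $\|F(\hat u)\|\le C(4^{-n_0}+\eta)R$. It remains to take $n_0=\lceil C\log(2/\zeta)\rceil$ and $c$ small.
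\end{proof}

\subsection{Crossing stages}

Here $\psi$ may be indefinite. We use a symmetric variant of the paired proximal merit function of Su, Zhang and Zhao \cite{SZZ}. We include the proof because we need a local version that tolerates errors.

\begin{lemma}[Solver for a crossing stage]\label{lem:cross}
Let $0<\zeta<1$ and $\eta\le c\zeta/\Lambda^3$. There is a method that makes at most $C\Lambda^2\log^2(2\Lambda/\zeta)$ queries to an $\eta$-oracle, all in $\bar B(w,30\Lambda R)$, and whose last answer satisfies $\|F(\hat u)\|\le\zeta R$.
\end{lemma}

\begin{proof}
For a query in the stated ball, \eqref{eq:bilip} and \eqref{eq:oracle} give
\[
\|F(\hat u)-F(u)\|\le2\eta(\|F(u)\|+R)\le62\eta\Lambda^2R=:e.
\]
For $x\in\bar B(w,10\Lambda R)$ define
\[
\Psi(x)=\max_{\|v\|\le20\Lambda R}\big[\psi(x+v)-\psi(x-v)-2\Lambda\|v\|^2\big].
\]
The bracket vanishes at $v=0$, and its Hessian in $v$ lies between $-6\Lambda I$ and $-2\Lambda I$. Its maximizer $v(x)$ is the fixed point of
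\begin{equation}\label{eq:dimer}
v\mapsto\frac{F(x+v)+F(x-v)}{4\Lambda}.
\end{equation}
This map is $\frac12$-Lipschitz in each of $v$ and $x$, sends $0$ to $F(x)/(2\Lambda)$, and takes values in $\bar B(0,15\Lambda R)$. Hence $v(\cdot)$ is $1$-Lipschitz, and
\[
\frac{\|F(x)\|}{3\Lambda}\le\|v(x)\|\le\frac{\|F(x)\|}\Lambda,\qquad \Lambda\|v(x)\|^2\le\Psi(x)\le3\Lambda\|v(x)\|^2.
\]
In particular, $\|F\|^2\le9\Lambda\Psi$ and $\Psi(y)\le3\Lambda R^2$. The gradient $\nabla\Psi(x)=F(x+v(x))-F(x-v(x))$ is $4\Lambda$-Lipschitz. The lower bound in \eqref{eq:bilip} gives $\|\nabla\Psi\|^2\ge4\|v\|^2\ge4\Psi/(3\Lambda)$.

Start from $x_0=y$. At $x_n$, iterate \eqref{eq:dimer} $l$ times from $v=0$ using the oracle values. The result $\tilde v$ is within $10\Lambda R\,2^{-l}+e/\Lambda$ of $v(x_n)$. Let $g_n$ be the difference of the oracle values at $x_n+\tilde v$ and $x_n-\tilde v$. For $l=\lceil C\log(2\Lambda/\zeta)\rceil$ and $c$ small,
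\[
\|g_n-\nabla\Psi(x_n)\|\le20\Lambda^2R\,2^{-l}+4e\le\frac{\zeta R}{10\Lambda}=:e'.
\]
Set $x_{n+1}=x_n-g_n/(4\Lambda)$. As long as the iterates lie in $\bar B(w,10\Lambda R)$,
\[
\Psi(x_{n+1})\le\Psi(x_n)-\frac{\|\nabla\Psi(x_n)\|^2-e'^2}{8\Lambda}\le\Big(1-\frac1{6\Lambda^2}\Big)\Psi(x_n)+\frac{e'^2}{8\Lambda},
\]
and therefore
\[
\|F(x_n)\|^2\le27\Lambda^2R^2\Big(1-\frac1{6\Lambda^2}\Big)^n+7\Lambda^2e'^2.
\]
This gives $\|x_n-w\|\le\|F(x_n)\|\le6\Lambda R$ and $\|x_{n+1}-x_n\|\le4R$, so the iterates do remain in that ball. After $C\Lambda^2\log(2\Lambda/\zeta)$ steps we have $\|F(x_n)\|\le\zeta R/2$. A last query at $x_n$ completes the proof.
\end{proof}

\subsection{Complexity of the method}

Put $\eta_J=\frac1{10}$ and $\eta_j=c_0\eta_{j+1}/\omega_j^3$, where $c_0$ is a small absolute constant. We define procedures $\mathcal O_0,\dots,\mathcal O_J$, each returning a pair of vectors.
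\begin{itemize}
\item $\mathcal O_0(u)$ returns $(u,\nabla f(u))$.
\item $\mathcal O_{j+1}(y)$ runs the solver of Lemma \ref{lem:convex} or Lemma \ref{lem:cross}, according to the type of stage $j$. It starts from $y$ and uses $F=2(T_j-y)$, $\Lambda=4q_j$ and $\zeta=\eta_{j+1}$. Queries are answered by $\mathcal O_j$, whose output $(\hat u,g)$ is read as $g=G_j(\hat u)$. If $(\hat u,g)$ is the last such output, then $\mathcal O_{j+1}(y)$ returns $(\hat u+(t_{j+1}-t_j)g,\ g)$.
\end{itemize}
One step of the \emph{nested proximal method} is
\begin{equation}\label{eq:method}
(\hat u,g)=\mathcal O_J(x_n),\qquad x_{n+1}=\hat u-t_Jg.
\end{equation}
The method only forms linear combinations of points and gradients, with coefficients determined in advance by $\mu$, $L$, the windows and $p$.

\begin{theorem}[Global acceleration without eigenvectors]\label{thm:main}
Suppose Assumption \ref{ass:chart} holds and
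\begin{equation}\label{eq:basin}
\|x_0-x^*\|\le\frac{c^{\,m+p}}{W^3}\min\Big\{\delta,\ \frac1{\vartheta\kappa^{1/p}}\Big\}.
\end{equation}
This is no restriction when $\delta=\infty$ and $\vartheta=0$. Then the method \eqref{eq:method} evaluates $\nabla f$ only in $B(x^*,\delta)$, and for $n\ge1$,
\[
\|x_n-x^*\|\le2^{-n}\|x_0-x^*\|,\qquad \|\nabla f(x_n)\|\le2^{-n}\mu\|x_0-x^*\|.
\]
Each step uses at most
\[
\big(C(m+p+\log W)\big)^{C(m+p)}\,W^{3/2}\sqrt\kappa
\]
gradient evaluations.
\end{theorem}

\begin{proof}
Let $\rho_J=\|x_0\|$ and $\rho_j=400\,\omega_j\rho_{j+1}$, so that $\rho_j\le400^JQ\|x_0\|$. By \eqref{eq:ladder}, condition \eqref{eq:basin} with $c$ small ensures that $2\rho_j<r_j/(4Q)$ for all $j$. In particular, $\bar B(0,2\rho_j)\subset D_j$ for $j<J$.

We claim that for $\|u\|\le\rho_j$, the output $(\hat u,g)$ of $\mathcal O_j(u)$ satisfies
\begin{equation}\label{eq:claim}
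\|\hat u\|\le2\|u\|,\qquad g=G_j(\hat u),\qquad \|\hat u-u\|\le\eta_jt_j\|g\|.
\end{equation}
This is clear for $j=0$. Assume it for $j$, and let $\|y\|\le\rho_{j+1}$.

By Proposition \ref{prop:hidden}, $F=2(T_j-y)$ is a gradient that satisfies \eqref{eq:bilip} on $D_j$ with $\Lambda=4q_j$. Its potential is convex if the stage is convex. Its zero $w=P_j(y)$ has $\|w\|\le2\|y\|$, so $R=\|y-w\|\le3\|y\|$. The ball named in the relevant lemma therefore lies in $\bar B(0,\rho_j)$, and the answers to queries in that ball lie in $D_j$. Each answer satisfies
\[
(t_{j+1}-t_j)\|g\|\le\tfrac12\|F(\hat u)\|+\|\hat u-y\|\le\tfrac32\|F(\hat u)\|+R.
\]
Since $q_jt_j\le2(t_{j+1}-t_j)$, \eqref{eq:claim} shows that $\mathcal O_j$ is a $12\eta_j$-oracle for $F$. For $c_0$ small the lemma applies, and the last answer has $\|F(\hat u)\|\le\zeta R$ with $\zeta=\eta_{j+1}\le\frac1{10}$.

The returned point is $\hat y=T_j(\hat u)$, and $\|\hat y-y\|\le\zeta R/2$. Hence $\|\hat y\|\le2\|y\|<r_{j+1}$, and $G_{j+1}(\hat y)=g$ by Proposition \ref{prop:hidden}(ii) and (iii). Moreover,
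\[
t_{j+1}\|g\|\ge\|\hat y-\hat u\|\ge R-\|\hat y-y\|-\|\hat u-w\|\ge(1-\tfrac32\zeta)R\ge R/2.
\]
Thus $\|\hat y-y\|\le\eta_{j+1}t_{j+1}\|g\|$, which proves \eqref{eq:claim} for $j+1$. The induction also shows that all gradients are evaluated in $\bar B(0,\rho_0)$.

Now let $\|x_n\|\le\rho_J$. By \eqref{eq:claim} and \eqref{eq:resolvent}, $x_{n+1}=Z_J(\hat u)$ and $\nabla f(x_{n+1})=g$. Proposition \ref{prop:hidden} gives $\|x_{n+1}\|\le0.35\|\hat u\|$, and hence $t_J\|g\|\le1.35\|\hat u\|$. Then \eqref{eq:claim} gives $\|\hat u\|\le\|x_n\|/0.865$. Since $t_J\ge4/\mu$, we conclude that $\|x_{n+1}\|\le\frac12\|x_n\|$ and $\|\nabla f(x_{n+1})\|\le\frac\mu2\|x_n\|$.

It remains to count gradients. We have $\log(1/\eta_j)\le C(J+\log Q)$ for every $j$. One call of $\mathcal O_{j+1}$ therefore makes at most $C\sqrt{q_j}\,\omega_j^{3/2}(J+\log Q)^2$ calls of $\mathcal O_j$. Multiplying over $j$ and using \eqref{eq:ladder} gives the stated bound.
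\end{proof}

\begin{remark}
Consider a $C^2$ function in the class of \cite{SZZ}. Replacing $f$ by $-f$ if necessary, we may assume $\mu_+\le\mu_-$. With $L=\max(L_+,L_-)$ and the single window $[\mu_-,L_-]$,
\[
W^{3/2}\sqrt\kappa=\frac{L^2}{\mu_+\mu_-}\Big(\frac{L_-}L\Big)^{3/2}\Big(\frac{\mu_+}{\mu_-}\Big)^{1/2}.
\]
Apart from logarithms of $W$, our bound is thus never larger than \eqref{eq:ppd}. For example, let the Hessian be a discrete negative Laplacian of mesh size $h$ plus a uniformly bounded potential, with a gap $\mu$ independent of $h$. Then $W=O(1)$, and the factor $h^{-4}$ in \eqref{eq:ppd} becomes $h^{-1}$.
\end{remark}

\begin{remark}
On $\R^d$ the positions of the windows need not be known. Suppose we know only $\mu$, $L$, the index $k$, and a factor $K$ by which each negative eigenvalue may vary. The modulus of each stays in some interval $[2^i\mu,2^{i+1}K\mu]\cap[\mu,L]$, so there are at most $(1+\log\kappa)^k$ candidate lists of windows. Lemma \ref{lem:lift} gives $\mu\|x-x^*\|\le\|\nabla f(x)\|$, so a step with a correct list halves $\|\nabla f\|$. Whenever a step fails to do so, we discard both the step and the list. This wastes at most $(1+\log\kappa)^k$ steps in total, independently of $\epsilon$.
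\end{remark}

\section{Convergence on manifolds}\label{sec:manifold}

Following the tangent-space approach of \cite{CB23}, we apply the method to the pullbacks $\hat f_x=f\circ\Ret_x$, where $\Ret$ is a smooth retraction. One evaluation of $\nabla\hat f_x(s)=D\Ret_x(s)^\top\grad f(\Ret_x(s))$ costs one Riemannian gradient.

\begin{assumption}[Second-order retraction]\label{ass:ret}
There is $\nu>0$ with the following property. For all $x\in\M$ and $s,v\in T_x\M$ with $\|s\|<1/(2\nu)$, the covariant acceleration of $\tau\mapsto\Ret_x(s+\tau v)$ at $\tau=0$ has norm at most $\nu^2\|s\|\|v\|^2$.
\end{assumption}

On a compact manifold this holds for every smooth second-order retraction \cite{Bou}, including the exponential map, because the acceleration vanishes at $s=0$. The constant $\nu$ does not depend on $f$.

\begin{lemma}[Spectrum of the pullback]\label{lem:pull}
Suppose Assumption \ref{ass:ret} holds and $\|s\|<1/(2\nu)$. The singular values of $D\Ret_x(s)$ differ from $1$ by at most $\frac12\nu^2\|s\|^2\le\frac18$. If Assumption \ref{ass:windows} holds at $\Ret_x(s)$, then every eigenvalue of $\nabla^2\hat f_x(s)$ is within $2\nu^2\|s\|\|\nabla\hat f_x(s)\|$ of the set $\{\alpha\lambda:\lambda\in S,\ \frac34\le\alpha\le\frac43\}$.
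\end{lemma}

\begin{proof}
The acceleration in Assumption \ref{ass:ret} equals $\Pi_s(v,v)$, where the symmetric bilinear map $\Pi_s$ is the second covariant derivative of $\Ret_x$ at $s$. Polarization gives $\|\Pi_s(u,v)\|\le\nu^2\|s\|\|u\|\|v\|$. The vector field $\tau\mapsto D\Ret_x(\tau s)v$ starts at $v$ and has covariant derivative $\Pi_{\tau s}(s,v)$. Integrating over $[0,1]$ proves the first assertion. Next,
\[
\nabla^2\hat f_x(s)=D\Ret_x(s)^\top\,\Hess f\;D\Ret_x(s)+\langle\grad f,\Pi_s\rangle.
\]
By the min-max principle, the ordered eigenvalues of the first term are those of $\Hess f$ multiplied by factors in $[(7/8)^2,(9/8)^2]$. The second term has norm at most $\nu^2\|s\|\|\grad f\|\le2\nu^2\|s\|\|\nabla\hat f_x(s)\|$. Weyl's inequality completes the proof.
\end{proof}

\begin{theorem}[Acceleration on manifolds]\label{thm:manifold}
Suppose Assumption \ref{ass:ret} holds, and fix $\theta>0$. There are positive constants $c_*$ and $C_*$, depending only on $m$, $W$ and $\theta$, for which the following statements hold for $0<\epsilon<1$.
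\begin{enumerate}
\item[(a)] Let Assumption \ref{ass:windows} hold in the geodesic ball of radius $\delta$ about a critical point $x^*$. If
\[
\dist(x_0,x^*)\le c_*\min\{\delta,\ \kappa^{-\theta}/\nu\},
\]
then a point $x$ with $\dist(x,x^*)\le\epsilon\dist(x_0,x^*)$ can be computed with at most $C_*\sqrt\kappa\log(2/\epsilon)$ gradient evaluations.
\item[(b)] Let $x_0$ be any noncritical point, put $\ell=\|\grad f(x_0)\|/\mu$, and let Assumption \ref{ass:windows} hold in the geodesic ball of radius $15\ell$ about $x_0$. Then this ball contains a nondegenerate critical point $x^*$ whose index is the number of negative eigenvalues of $\Hess f(x_0)$. A point $x$ with $\|\grad f(x)\|\le\epsilon\|\grad f(x_0)\|$ and $\dist(x,x^*)\le12\epsilon\ell$ can be computed with at most
\[
C_*\sqrt\kappa\,\big(\kappa^\theta\nu\ell+\nu^2\ell^2+\log(2/\epsilon)\big)
\]
gradient evaluations.
\end{enumerate}
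\end{theorem}

\begin{proof}
Let $S'$ be the spectral set with parameters $\mu/2$ and $2L$ and windows $[a_i/2,2b_i]$. It contains the closed $\mu/4$-neighborhood of the set in Lemma \ref{lem:pull}. We apply Theorem \ref{thm:main} with $S'$ and $p=\lceil1/(2\theta)\rceil$, on a ball of radius $\varrho\le\kappa^{-\theta}/(4\nu)$, and with $\vartheta=4\nu^2\varrho$. Since $\vartheta(4\kappa)^{1/p}\le1/\varrho$, condition \eqref{eq:basin} admits every initial distance up to $c_1\varrho$, where $c_1\le1$ depends only on $m$, $W$ and $\theta$. Each step costs at most $C_*\sqrt\kappa$ gradients.

(a) Take $\varrho=\frac14\min\{\delta,\kappa^{-\theta}/\nu\}$ and $c_*=c_1/8$. Lifting a shortest path from $x_0$ to $x^*$ through $\Ret_{x_0}$ gives $x^*=\Ret_{x_0}(s^*)$ with $\|s^*\|\le2\dist(x_0,x^*)\le c_1\varrho$. The retraction maps $B(0,2\varrho)$ into the geodesic ball of radius $\delta$ about $x^*$. By Lemma \ref{lem:pull}, $\hat f_{x_0}$ satisfies Assumption \ref{ass:chart} on $B(s^*,\varrho)$. The iterates $s_n$ that start from $0$ therefore satisfy
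\[
\dist(\Ret_{x_0}(s_n),x^*)\le\tfrac98\,2^{-n}\|s^*\|\le3\cdot2^{-n}\dist(x_0,x^*).
\]

(b) Take $\varrho=\min\{\ell,\ \kappa^{-\theta}/(4\nu),\ (16\nu^2\ell)^{-1}\}$ and $c_2=c_1/100$. We describe one continuation step from a point $x$ with $\dist(x,x_0)\le12\ell$ and $0<\gamma:=\|\grad f(x)\|\le\mu\ell$. Put $\Delta=\min\{\gamma,c_2\mu\varrho\}$ and
\[
\tilde f(s)=\hat f_x(s)-(1-\Delta/\gamma)\langle\grad f(x),s\rangle,\qquad\text{so that}\quad\|\nabla\tilde f(0)\|=\Delta.
\]
For $\|s\|<2\varrho$, the point $\Ret_x(s)$ lies in the ball of radius $15\ell$ about $x_0$. The perturbation in Lemma \ref{lem:pull} is at most
\[
4\nu^2\varrho\,(\|\nabla\tilde f(s)\|+\mu\ell)\le\vartheta\|\nabla\tilde f(s)\|+\mu/4.
\]
Hence the eigenvalues of $\nabla^2\tilde f(s)$ are within $\vartheta\|\nabla\tilde f(s)\|$ of $S'$.

Where $\|\nabla\tilde f\|\le\Delta$, these eigenvalues have modulus at least $\mu/2-\vartheta\Delta\ge\mu/4$. Lifting the segment from $\nabla\tilde f(0)$ to $0$ through $\nabla\tilde f$ thus yields a critical point $s^*$ of $\tilde f$ with $\|s^*\|\le4\Delta/\mu\le c_1\varrho$. So Theorem \ref{thm:main} applies to $\tilde f$ on $B(s^*,\varrho)$. Five steps from $0$ give a point $s$ with $\|\nabla\tilde f(s)\|\le\Delta/16$ and $\|s\|\le5\Delta/\mu$.

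Set $x^+=\Ret_x(s)$ and $\gamma^+=\|\grad f(x^+)\|$. Since $\nu^2\|s\|^2\gamma\le25c_2\nu^2\varrho\ell\Delta\le\Delta/64$, Lemma \ref{lem:pull} gives
\[
\gamma^+\le(1+\nu^2\|s\|^2)\big(\gamma-\tfrac{15}{16}\Delta\big)\le\gamma-\tfrac12\Delta,\qquad
\dist(x,x^+)\le\frac{6\Delta}\mu\le\frac{12(\gamma-\gamma^+)}\mu.
\]
The second inequality telescopes. The iterates therefore stay within $12\ell$ of $x_0$ and converge to a point $x^*$, and each satisfies $\dist(x,x^*)\le12\gamma/\mu$. By the first inequality, each step halves $\gamma$ or lowers it by at least $c_2\mu\varrho/2$. Hence $x^*$ is critical, and $\gamma\le\epsilon\mu\ell$ after at most $2\ell/(c_2\varrho)+\log(2/\epsilon)$ steps. This gives the stated cost. The index of $\Hess f$ is constant on the ball because $0\notin S$.
\end{proof}

\begin{remark}
Some dependence on $\nu\ell$ in (b) is to be expected, since on large balls curvature obstructs acceleration even for geodesically convex minimization \cite{CB22}. We do not claim that the dependence obtained here is optimal.
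\end{remark}

\section{Lower bounds with exact unstable eigenvectors}\label{sec:lower}

We now allow any deterministic method on $\R^d$ that receives, at each query point, the value and all derivatives of $f$. This includes the saddle dynamics with exact eigenvectors, their momentum variants, and Newton-type methods. The next lemma hides the Hessian from such a method. It uses the slow rotation that also appears in \cite[Example 2.9]{SZZ}.

\begin{lemma}[Rotating the Hessian at a point]\label{lem:rotate}
Let $f$ be quadratic with Hessian $H$. Let $U\in SO(d)$, $a\in\R^d$ and $r,\beta>0$. There is $\tilde f\in C^\infty(\R^d)$ that equals $f$ outside $B(a,r)$ and equals
\[
f(a)+\langle\nabla f(a),x-a\rangle+\tfrac12\langle x-a,U^\top HU(x-a)\rangle
\]
near $a$, and whose ordered Hessian eigenvalues are everywhere within $\beta$ of those of $H$.
\end{lemma}

\begin{proof}
Choose a smooth path $H(\tau)$ of orthogonal conjugates of $H$, with $H(\tau)=H$ for $\tau\ge0$ and $H(\tau)=U^\top HU$ for $\tau\le-1$. Put $z=x-a$ and $\tau(z)=\varepsilon\ln(\|z\|/r)$. Replace the quadratic term in the expansion of $f$ at $a$ by $\frac12\langle z,H(\tau(z))z\rangle$. Since $\|\nabla\tau\|=\varepsilon/\|z\|$ and $\|\nabla^2\tau\|\le\varepsilon/\|z\|^2$, the new Hessian is $H(\tau(z))+O(\varepsilon)$, uniformly in $z$. It remains to take $\varepsilon$ small.
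\end{proof}

We combine this lemma with the classical worst-case quadratics of \cite{Nes,ZHZ} and the rotation argument of \cite{Nem}.

\begin{theorem}[Optimality]\label{thm:lower}
Let $\kappa\ge8$. Consider a deterministic method as above that starts from $x_0$, makes $N$ queries, and returns a point $x$. In each of the following cases there are a dimension $d$ and a function $f\in C^\infty(\R^d)$ that satisfies Assumption \ref{ass:windows} on $\R^d$ and whose unique critical point $x^*$ obeys
\[
\|x-x^*\|\ge\tfrac12\,e^{-2(N+1)\sqrt\gamma}\,\|x_0-x^*\|.
\]
\begin{enumerate}
\item[(a)] The windows are arbitrary with $a_1<b_1$, the index is any prescribed $k\ge1$, and $\gamma=16/\kappa$.
\item[(b)] There is a single window $[L/W,L]$ with $8\le W\le\kappa$, the index is $4N+4$, and $\gamma=256/(\kappa W)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may take $x_0=0$. Let $n=4N+4$, and let $q\in(0,1)$ solve $q+q^{-1}-2=\gamma$, so that $q\ge e^{-\sqrt\gamma}$. Define $E\in\R^{n\times n}$ by $(Ez)_i=z_i-z_{i+1}$ for $i<n$ and $(Ez)_n=\sqrt{1-q}\,z_n$. Then $\|E\|\le2$, and the vector $z=(q,q^2,\dots,q^n)$ satisfies $(E^\top E+\gamma I)z=(1-q)e_1$. In the two cases set
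\[
\text{(a)}\quad H=\begin{pmatrix}2\mu I+\frac L8E^\top E&0\\0&-\frac{a_1+b_1}2I_k\end{pmatrix},\qquad
\text{(b)}\quad H=\begin{pmatrix}2\mu I&\frac L8E^\top\\[2pt] \frac L8E&-\frac{2L}WI\end{pmatrix}.
\]
In (a) the positive eigenvalues lie in $[2\mu,2\mu+L/2]$. In (b) the singular value decomposition of $E$ places the spectrum in $[2\mu,2\mu+L/4]\cup[-2L/W-L/4,-2L/W]$. In both cases the spectrum lies in the interior of $S$.

The vector $H^{-1}e_1$ is a nonzero multiple of $(z,0)$ in (a) and of $(z,\frac W{16}Ez)$ in (b). In each of $z$ and $Ez$, the entries with index above $n/2$ carry a fraction at least $q^n/(1+q^n)$ of the squared norm. In (b) we interleave the coordinates of the two blocks. In both cases $H$ is then tridiagonal, and
\begin{equation}\label{eq:tail}
\dist\big(H^{-1}e_1,\ \mathrm{span}(e_1,\dots,e_{2N+2})\big)\ge\tfrac12q^{2N+2}\|H^{-1}e_1\|.
\end{equation}

Let $f_0(x)=\frac12\langle x,UHU^\top x\rangle-\langle u_1,x\rangle$, where the orthonormal columns $u_1,u_2,\dots$ of $U$ are chosen during the run. Before the $i$-th query, $u_1,\dots,u_{2i-1}$ have been fixed. Choose $u_{2i}$ so that the query lies in the span of $u_1,\dots,u_{2i}$, and then choose any $u_{2i+1}$. Since $H$ is tridiagonal, this determines $f_0$ and $\nabla f_0$ at the query. We answer with these two values, with the Hessian $H$, and with zero for all higher derivatives.

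Treat the output $x$ as query number $N+1$, and complete $U$ to an element of $SO(d)$. The critical point of $f_0$ is $x^*=UH^{-1}e_1$. By \eqref{eq:tail}, it satisfies the claimed bound and is not a query point.

Finally, apply Lemma \ref{lem:rotate} to $f_0$ in small disjoint balls that surround the distinct query points and avoid $x^*$. The resulting function $f$ reproduces every answer. For small $\beta$ it satisfies Assumption \ref{ass:windows} and has the index of $H$. Its critical point $x^*$ is unique by Lemma \ref{lem:lift}.
\end{proof}

For fixed $m$ and $W>1$, Theorems \ref{thm:main} and \ref{thm:lower}(a) show that the deterministic, dimension-free complexity of saddle search is $\Theta(\sqrt\kappa\log(1/\epsilon))$ for small $\epsilon$. Exact Hessians and eigenvectors do not lower this order. Case (b) with $W=\kappa$ shows that, if the index is unrestricted, the strict saddle assumption alone does not permit a global rate $\sqrt\kappa$.

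The eigenvectors can also be misleading. In Euclidean space, the discrete saddle dynamics of \cite{LZZ,DS} with exact eigenvectors read
\begin{equation}\label{eq:sd}
x_{n+1}=x_n-\Delta t\,\mathcal R(x_n)\nabla f(x_n)+\gamma(x_n-x_{n-1}),\qquad x_{-1}=x_0.
\end{equation}
Here $\mathcal R(x)$ is the reflection that reverses the unstable eigenspace of $\nabla^2f(x)$, and $\gamma$ now denotes the momentum parameter.

\begin{proposition}[Divergence of the discrete saddle dynamics]
Let $\Delta t>0$, $0\le\gamma<1$, $0<\beta<1$ and $\xi_0>0$. There is $f\in C^\infty(\R^2)$ with its saddle point at $0$, and with Hessian eigenvalues everywhere within $\beta$ of $-1$ and $1$, such that the iterates \eqref{eq:sd} from $x_0=(\xi_0,0)$ tend to infinity.
\end{proposition}

\begin{proof}
Define $\xi_{n+1}=(1+\Delta t)\xi_n+\gamma(\xi_n-\xi_{n-1})$ with $\xi_{-1}=\xi_0$. This sequence increases strictly to infinity. Start from the quadratic form with Hessian $\mathrm{diag}(1,-1)$. Apply Lemma \ref{lem:rotate}, with $U$ the rotation by $\pi/2$, in disjoint balls that surround the points $(\xi_n,0)$ and avoid the origin. At these points the gradient is $(\xi_n,0)$ and $\mathcal R=\mathrm{diag}(-1,1)$. Hence $x_n=(\xi_n,0)$ for all $n$.
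\end{proof}

\begin{remark}
This is consistent with the local theorems of \cite{DS}, whose neighborhoods depend on higher derivatives of $f$. It shows that this dependence cannot be removed for the scheme \eqref{eq:sd}. On the same function, the method \eqref{eq:method} converges from every initial point.
\end{remark}

\section{Conclusion and discussion}\label{sec:conclusion}

When the negative eigenvalues stay in a bounded number of windows of bounded relative width, locating a saddle point has the same order of complexity as minimizing a smooth strongly convex function. In Euclidean space the rate $\sqrt\kappa$ holds from every initial point, needs only gradients, and cannot be improved by any deterministic use of higher derivatives. On manifolds the rate persists after a continuation phase controlled by the geometry.

Several questions remain. For one wide window and unrestricted index, our bounds leave the worst-case cost between $W^{1/2}\sqrt\kappa$ and $W^{3/2}\sqrt\kappa$, up to logarithms. For a fixed index, even index one, we do not know whether any power of $W$ is necessary. Our constants are large and grow rapidly with the number of windows, and we have not tested the method numerically. A single-loop version with moderate constants would be needed for practical use.

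\end{document}
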